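\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathop{\mathbf E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\weyl}{\mathrm{Weyl}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\PP}{\mathsf P}
\newcommand{\QQ}{\mathsf Q}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}

\title{The Single-Copy Complexity of Learning Stabilizer Groups}
\author{Claude}
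\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many single-copy measurements are needed to learn, to error $\eps\le 1/8$, the stabilizer group of an $n$-qubit state of stabilizer dimension $n-t$, where $1\le t<n$. For mixed states, we show that the answer is $\Theta((n-t)2^t+t/\eps)$. For pure states, it is $n+\sqrt{n2^t}+1/\eps$, up to factors polynomial in $t$. This identifies the exponent in a question of Grewal, Iyer, Kretschmer, and Liang, and shows that purity halves it. The best previous bounds at constant error were $O(n2^t)$ for pure states and $\Omega(2^t)$ for mixed states.

Our lower bounds are unconditional and allow arbitrary adaptive single-copy measurements. They come from a strong direct product theorem for learning a random stabilizer code. Our algorithms use only Clifford measurements, but the one for pure states needs $2^{O(nt)}$ classical time.
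\end{abstract}

\section{Introduction}

\emph{Stabilizer group learning} asks for the Pauli symmetries of an unknown quantum state. Grewal, Iyer, Kretschmer, and Liang \cite{GIKL25} made it the first step of their tomography algorithms for states prepared with few non-Clifford gates. If an $n$-qubit state has $n-t$ independent Pauli stabilizers, then an approximation to its stabilizer group compresses the state onto $t$ qubits, where general-purpose tomography can take over.

With measurements on two copies at a time, $O(n)$ copies suffice to find the group to constant error, for every $t$ \cite{GIKL25}. The single-copy algorithms of \cite{GIKL25} pay an additional factor of $\poly(n)\,2^t$, and Question 10.2 of that paper asks whether exponential growth in $t$ is unavoidable. Two recent results appear to leave only a factor of $n$ in doubt. Bittel, Eisert, Gong, Mele, and Schatzki \cite{BEGMS26} gave an algorithm for pure states that uses $O(n2^t)$ copies, and Cho and Kim \cite{CK26} proved a lower bound of $\Omega(2^t)$.

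However, that lower bound allows mixed inputs, whereas the question was posed for pure ones. We show that the two cases have different answers. For mixed states, a factor of $2^t$ must be paid \emph{for every generator}. For pure states, the cost can be cut to roughly its square root.

In both theorems below, $1\le t<n$ and $0<\eps\le1/8$. The input has stabilizer dimension at least $n-t$. With probability $2/3$, the learner must output a group of at least $2^{n-t}$ unsigned Pauli operators whose average squared expectation is at least $1-\eps$ (Definition~\ref{def:task}).

\begin{theorem}[Mixed states]\label{thm:mixed}
When the input may be mixed, the number of copies needed to learn its stabilizer group with adaptive single-copy measurements is
\[
\Theta\!\left((n-t)\,2^t+\frac t\eps\right).
\]
\end{theorem}

\begin{theorem}[Pure states]\label{thm:pure}
When the input is promised to be pure, the number of copies needed to learn its stabilizer group with adaptive single-copy measurements is
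\[
\Omega\!\left(\sqrt{\frac{(n-t)\,2^t}{t}}+(n-t)+\frac1\eps\right)
\qquad\text{and}\qquad
O\!\left(t^{5/2}\sqrt{n\,2^t}+t^4n+\frac t\eps\right).
\]
The algorithm uses Clifford measurements and $2^{O(nt)}+\poly(n)/\eps$ time.
\end{theorem}

Because $n\le2t(n-t)$, the two bounds in Theorem~\ref{thm:pure} are within a factor $O(t^5)$ of each other. As an illustration, let $t=c\log_2n$ for a constant $c>0$, and let $\eps$ be constant. Mixed states then take $\Theta(n^{1+c})$ copies, while pure states take $n^{\max\{1,(1+c)/2\}+o(1)}$.

\subsection{Our Contributions}

Our first contribution is the following strong direct product theorem, which is behind both lower bounds.

\begin{theorem}[Informal version of Theorem~\ref{thm:sdpt}]
Let $t\ge13$, and consider the maximally mixed state of a random stabilizer code with $k$ generators and $t$ logical qubits. A single-copy algorithm that uses at most $2^{-15}k2^t$ copies identifies the stabilizer group with probability $2^{-\Omega(k)}$.
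\end{theorem}

The exponentially small success probability is what lets us transfer the bound to pure states. When $k\gg t$, this takes us beyond $2^{t/2}$ copies, the point at which a random pure state of a known code can be told apart from the maximally mixed one.

Our second contribution is the algorithm in Theorem~\ref{thm:pure}. It works for every pure input that satisfies the promise. It shows that the $\Omega(2^t)$ bound does not extend to pure states: for $n=\poly(t)$, the answer is $2^{t/2+O(\log t)}$. The same exponent governs single-copy \emph{testing} of the stabilizer dimension of a pure state (Corollary~\ref{cor:testing}).

The upper bound in Theorem~\ref{thm:mixed} is essentially the algorithm of \cite{BEGMS26}. We include a short analysis that covers mixed inputs and gives the factor $n-t$.

\subsection{Main Ideas}

\paragraph{Measurements behave like guesses.}
Fix a measurement, and compare its outcome distributions on a code state and on the maximally mixed state. Their $\chi^2$-divergence is a sum over pairs of stabilizers. The diagonal terms behave as if the measurement were guessing $2^n$ Pauli operators, which hits the stabilizer group with probability about $2^{-t}$. We show that, for any measurement, the off-diagonal terms are harmless on all but an $O(2^{-n})$ fraction of codes.

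\paragraph{Revealing lucky guesses.}
An adaptive algorithm can exploit one lucky guess in every later measurement. We therefore let a referee reveal a stabilizer at a rate proportional to its diagonal term, and we compare the true state with the code state of the subgroup revealed so far. The chance of a reveal offsets the growth of the likelihood ratio. Reveals occur at rate $O(2^{-t})$, so collecting $\Omega(k)$ of them quickly is exponentially unlikely.

\paragraph{From mixed states to pure states.}
Now replace the maximally mixed code state by a random pure state of the code. We show that this changes a transcript of $N$ measurements by $O(N^2t/2^t)$ in relative entropy. Raising a probability from $2^{-\Omega(k)}$ to a constant takes relative entropy $\Omega(k)$, which forces $N^2=\Omega(k2^t/t)$.

\paragraph{Finding logical operators from collisions.}
A random Clifford basis rarely measures a stabilizer, but it typically measures $t$ independent logical operators. If the state is pure, then their joint outcome is noticeably nonuniform with constant probability. This shows up as an excess of collisions among $2^t$ values. Collision tests reach error probability $\delta$ with about $\sqrt{2^t\log(1/\delta)}+\log(1/\delta)$ samples, so we can afford to test all $2^{O(nt)}$ candidate subspaces on the same data. After $O(t)$ bases, we know enough logical operators to split off at most $t$ qubits and leave a state close to a stabilizer state. That state is cheap to learn.

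\subsection{Related Work}

In our normalization of the error, the single-copy algorithms of \cite{GIKL25} use $O(n^32^t/\eps)$ copies without adaptivity and $O(n^22^t+n/\eps)$ copies with one adaptive round. Chia, Lai, and Lin \cite{CLL24} gave a concurrent single-copy algorithm. Besides the $O(n2^t)$ bound, \cite{BEGMS26} gives a tolerant learner for stabilizer states, which we use as a subroutine.

The lower bound of \cite{CK26} is a reduction from the Pauli testing problem of \cite{CCHL21,CGY24}. For $t=0$, Hinsche and Helsen \cite{HH25} and Arunachalam and Schatzki \cite{AS26} proved single-copy lower bounds for testing. The latter authors also ask about testing and learning doped states with limited quantum memory.

Several of our ingredients have precedents. Coincidence counts are a classical way to test uniformity \cite{Pan08}, and the square-root dependence on $\log(1/\delta)$ is known from \cite{DGPP18}. Collisions in random bases are used to estimate purities and overlaps \cite{ALL22}. The matrix $\kappa$ of Section~\ref{sec:one} is the measurement information channel of Liu and Acharya \cite{LA24}, written in the Pauli basis. Our referee is similar in spirit to the semi-classical oracles of \cite{AHU19}.

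\section{Preliminaries}

Throughout, $k=n-t\ge1$, $D=2^t\ge2$, and $0<\eps\le1/8$. Logarithms and relative entropies are in base $2$. We make no attempt to optimize constants.

\begin{fact}[Data processing]\label{fact:kl}
Suppose that an event has probability at least $\alpha$ under $\PP$ and at most $\beta<\alpha$ under $\QQ$. Then
\[
\mathrm{KL}(\PP\|\QQ)\ge\alpha\log\frac\alpha\beta+(1-\alpha)\log\frac{1-\alpha}{1-\beta}\ge\alpha\log\frac1\beta-1 .
\]
\end{fact}

\subsection{Weyl Operators and Stabilizer Dimension}

For $x\in\F_2^{2n}$, let $W_x$ be the corresponding Hermitian Pauli operator. We have $W_xW_y=(-1)^{[x,y]}W_yW_x$, where $[\cdot,\cdot]$ is the symplectic product. We write $A^\perp$ for the symplectic complement of a subspace $A$. The subspace is \emph{isotropic} if $A\subseteq A^\perp$ and \emph{Lagrangian} if $A=A^\perp$. Clifford circuits realize all symplectic maps, and these are transitive on nonzero vectors. This gives the following bound.

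\begin{fact}\label{fact:contain}
In a symplectic space of dimension $2\ell$, a uniformly random isotropic subspace of dimension $\ell-t$ contains a given nonzero vector with probability $(2^{\ell-t}-1)/(4^\ell-1)\le2^{-\ell-t}$.
\end{fact}

For a state $\rho$ and a subspace $A$, define
\[
a_\rho(x)=\tr(W_x\rho),\qquad
\weyl(\rho)=\{x:a_\rho(x)^2=1\},\qquad
\val_\rho(A)=\frac1{|A|}\sum_{x\in A}a_\rho(x)^2 .
\]
The set $\weyl(\rho)$ is an isotropic subspace, and its dimension is the \emph{stabilizer dimension} of $\rho$. If $S\subseteq\weyl(\rho)$ is a subspace, then $a_\rho^2$ vanishes outside $S^\perp$ and is constant on cosets of $S$. For a pure state $\psi$, the function $p_\psi(x)=2^{-n}a_\psi(x)^2$ is a probability distribution.

\begin{fact}[{\cite[Theorem 3.1]{GIKL24}, \cite[Lemma 4.2]{GIKL25}}]\label{fact:duality}
For a pure state $\psi$ and any subspace $A$, we have $p_\psi(A)=\val_\psi(A^\perp)$. If $\val_\psi(A)>3/4$, then $A$ is isotropic.
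\end{fact}

A \emph{signed group} of dimension $k$ is an abelian group $G$ of $2^k$ operators $\pm W_x$ that does not contain $-I$. Its \emph{code space} is the common $+1$ eigenspace, of dimension $D$. Its \emph{code state} $\rho_G=2^{-n}\sum_{P\in G}P$ is maximally mixed on that space.

\subsection{The Learning Problem}

A \emph{single-copy algorithm} measures its copies one at a time, using arbitrary POVMs that may depend on all earlier outcomes. Its \emph{transcript} is the list of outcomes. In lower bounds against a distribution of inputs, we may assume that the algorithm is deterministic and that all POVM elements have rank one. We write sums over outcomes; for continuous POVMs, these become integrals.

\begin{definition}[Stabilizer group learning]\label{def:task}
The input consists of copies of a state $\rho$ of stabilizer dimension at least $k$. With probability at least $2/3$, the learner must output a subspace $\hat S$ with $\dim\hat S\ge k$ and $\val_\rho(\hat S)\ge1-\eps$.
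\end{definition}

These are the conditions required by the tomography reduction of \cite{GIKL25}, with $\eps$ in place of their $\eps^2/4$.

\begin{fact}\label{fact:rigid}
Suppose that $\dim\weyl(\rho)=k$ and that $a_\rho(x)^2\le1-4\eps$ for all $x\notin\weyl(\rho)$. Then $\weyl(\rho)$ is the only valid output. In particular, the bound $a_\rho(x)^2\le1/2$ suffices.
\end{fact}
\begin{proof}
Any other subspace of dimension at least $k$ has at least half of its elements outside $\weyl(\rho)$. Its value is therefore at most $1-2\eps$.
\end{proof}

\subsection{Difference Sampling}

Let $A$ be isotropic, and choose signs $s(x)$ that make $\{s(x)W_x:x\in A\}$ a signed group. These operators can be measured jointly with a Clifford circuit. The outcome is a linear functional $y:A\to\F_2$, and
\begin{equation}\label{eq:born}
\Pr[y]=\frac1{|A|}\sum_{x\in A}s(x)a_\rho(x)(-1)^{y(x)} .
\end{equation}
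By Parseval's identity, this distribution has collision probability $\val_\rho(A)$. Hence some outcome has probability at least $\val_\rho(A)$.

A \emph{difference sample on $A$} is the sum of two independent outcomes. It vanishes on a subspace $A'\subseteq A$ with probability $\val_\rho(A')$. This is the computational difference sampling of \cite{GIKL25}. Both of our algorithms end with the following step, adapted from Appendix A of that paper.

\begin{lemma}[Pruning]\label{lem:prune}
Let $\rho$ be any state. Given an isotropic subspace $T$, one can use $O(t/\eps)$ single-copy Clifford measurements to find a subspace $\hat S$ with $T\cap\weyl(\rho)\subseteq\hat S\subseteq T$. With probability at least $0.99$, either $\dim\hat S<k$ or $\val_\rho(\hat S)\ge1-\eps$.
\end{lemma}
\begin{proof}
Let $\hat S$ be the common kernel of $\lceil100(t+1)/\eps\rceil$ difference samples on $T$. Every sample vanishes on $T\cap\weyl(\rho)$. While the current kernel has value below $1-\eps$, each sample shrinks it with probability at least $\eps$. After it has shrunk $t+1$ times, its dimension is below $k$. So the expected number of samples until one of the two conclusions holds is at most $(t+1)/\eps$. Both conclusions persist when the kernel shrinks further, and Markov's inequality finishes the proof.
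\end{proof}

\section{On Measuring a Random Stabilizer Code}\label{sec:one}

We begin with a single measurement. Let $d=2^n$, and write a rank-one POVM as $\{d\,w_v\proj v\}_v$, where the $\ket v$ are unit vectors. Then $w$ is the outcome distribution on the maximally mixed state. For Hermitian $P$ and $Q$, define
\[
\kappa(P,Q)=\E_{v\sim w}\big[\braket{v|P|v}\braket{v|Q|v}\big].
\]
Note that $\kappa(I,W_x)=0$ for $x\ne0$.

On the code state $\rho_G$, the outcome $v$ has probability $w_v\Lambda_G(v)$, where $\Lambda_G(v)=\sum_{P\in G}\braket{v|P|v}$. Therefore
\begin{equation}\label{eq:chi}
\E_{v\sim w}\big[\Lambda_G(v)^2\big]=1+h+Y,
\qquad h=\sum_{P\in G\setminus\{I\}}\kappa(P,P),
\qquad Y=\sum_{\substack{P,Q\in G\\P\ne Q}}\kappa(P,Q).
\end{equation}
The diagonal part $h$ can be at least $1$ with probability about $1/D$, as it is for a stabilizer basis. The off-diagonal part $Y$ is far better concentrated.

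\begin{lemma}\label{lem:cross}
For every rank-one POVM and a uniformly random signed group $G$ of dimension $n-t$,
\[
\E[h]\le\frac1D\qquad\text{and}\qquad\E[Y^2]\le\frac8{dD^2}.
\]
In particular, $\Pr[Y>1/D]\le8/d$.
\end{lemma}
\begin{proof}
The matrix with entries $\kappa(W_x,W_y)$ is positive semidefinite. Its trace is $d$, because $\sum_x\braket{v|W_x|v}^2=d$. Its operator norm is at most $1$: if $O=\sum_xc_xW_x$ with real $c_x$, then
\[
\kappa(O,O)\le\E_{v\sim w}\braket{v|O^2|v}=\frac{\tr(O^2)}d=\sum_xc_x^2 .
\]
It follows that
\begin{equation}\label{eq:frob}
\sum_{x,y}\kappa(W_x,W_y)^2\le d .
\end{equation}
Let $S=\weyl(\rho_G)$. By Fact~\ref{fact:contain}, each nonzero vector lies in $S$ with probability at most $1/(dD)$. Together with the trace, this gives $\E[h]\le1/D$.

For $r\ne0$ and $x\in r^\perp$, put $g_r(x)=\kappa(W_x,W_xW_r)=\pm\kappa(W_x,W_{x+r})$. Write $G=\{s(r)W_r:r\in S\}$. Grouping the pairs in $Y$ by their product gives
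\[
Y=\sum_{r\in S\setminus\{0\}}s(r)\sum_{x\in S}g_r(x).
\]
Given $S$, the sign function $s$ is a fixed function times a uniformly random character of $S$. So $s(r)s(r')$ has mean zero for $r\neq r'$, and
\begin{equation}\label{eq:signs}
\E[Y^2]\le\frac1{dD}\sum_{r\ne0}\E\bigg[\Big(\sum_{x\in S}g_r(x)\Big)^2\ \bigg|\ r\in S\bigg].
\end{equation}

Fix $r$. Since $g_r(x+r)=g_r(x)$, the function $g_r$ descends to a function $g$ on the symplectic space $V=r^\perp/\langle r\rangle$, which has $d^2/4$ elements. We have $g(0)=0$. We claim that $g$ also sums to zero. The Weyl expansion of $\proj v$ gives
\[
\sum_{x\in\F_2^{2n}}\braket{v|W_x|v}\braket{v|W_xW_r|v}=d\braket{v|W_r|v}.
\]
The terms with $x\in r^\perp$ are real, and the others are purely imaginary. Taking real parts and averaging over $v\sim w$ proves the claim.

Conditioned on $r\in S$, the quotient $\bar S=S/\langle r\rangle$ is a uniformly random isotropic subspace of $V$ of dimension $k-1$. Let $\alpha$ be the probability that it contains a given nonzero vector. Let $\beta$ be the probability that it contains two given distinct nonzero vectors with symplectic product zero, with $\beta=0$ if $k\le2$. Two applications of Fact~\ref{fact:contain} give $\alpha\le2/(dD)$ and $\beta\le4\alpha/(dD)$. Hence
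\begin{align*}
\E\Big(\sum_{x\in\bar S}g(x)\Big)^2
&=(\alpha-\beta)\|g\|_2^2+\beta\sum_{x,y\in V}\frac{1+(-1)^{[x,y]}}2\,g(x)g(y)\\
&\le\Big(\alpha+\frac{\beta d}4\Big)\|g\|_2^2\ \le\ 2\alpha\|g\|_2^2 .
\end{align*}
Here we used that $g$ sums to zero, and that the Hadamard matrix $((-1)^{[x,y]})_{x,y\in V}$ has operator norm $d/2$.

Finally, $\sum_{x\in S}g_r(x)=2\sum_{x\in\bar S}g(x)$ and $\|g\|_2^2=\frac12\sum_{x\in r^\perp}\kappa(W_x,W_{x+r})^2$. So the term for $r$ in \eqref{eq:signs} is at most $\frac8{dD}\sum_x\kappa(W_x,W_{x+r})^2$. Summing over $r$ and applying \eqref{eq:frob} bounds $\E[Y^2]$. The last statement is Markov's inequality for $Y^2$.
\end{proof}

\section{The Lower Bound for Mixed States}

\subsection{A Strong Direct Product Theorem}

\begin{theorem}\label{thm:sdpt}
Let $t\ge13$, and let $G$ be a uniformly random signed group of dimension $k=n-t\ge1$. A single-copy algorithm given $N\le2^{-15}kD$ copies of $\rho_G$ outputs $\weyl(\rho_G)$ with probability at most $2^{-3-k/8}$.
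\end{theorem}

We will apply Lemma~\ref{lem:cross} relative to a known signed subgroup $R\subseteq G$ of dimension $j<k$. Choose a Clifford circuit, depending only on $R$, that maps $R$ to $\langle Z_1,\dots,Z_j\rangle$. This identifies the code space of $R$ with $n-j$ qubits. The groups $G\supseteq R$ correspond bijectively to the signed groups of dimension $k-j$ on these qubits, and we write $G/R$ for the image of $G$.

Under this identification, $\rho_R$ is maximally mixed and $\rho_G$ becomes $\rho_{G/R}$. A rank-one POVM restricts to a rank-one POVM, once zero elements are dropped. The value of $D$ does not change.

\begin{proof}[Proof of Theorem~\ref{thm:sdpt}]
Let $J=\lceil k/4\rceil$. We run the algorithm alongside a referee, who knows $G$ and maintains a subgroup $R\subseteq G$, initially trivial. The algorithm sees only its own measurement outcomes. In each round, let $\{E_v\}$ be the algorithm's next POVM. Compute $\kappa$, $h$, and $Y$ for its restriction to the code space of $R$ and for the group $G/R$. Then proceed as follows.
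\begin{enumerate}
\item If $Y>1/D$, the referee \emph{aborts} the game.
\item Otherwise, with probability $\min\{1,2h\}$, the referee \emph{reveals} a nonidentity $P\in G/R$, chosen with probability $\kappa(P,P)/h$, and adds it to $R$. This ends the round.
\item If there is no abort and no reveal, the measurement is performed.
\end{enumerate}
The game stops at an abort, at the $J$th reveal, or after the $N$th measurement. Let $\mathcal E$ be the event that it stops in one of the first two ways, or that it stops in the third way and the algorithm's output is correct.

We compare two versions of the game. Under $\PP$, measurements are applied to $\rho_G$. Under $\QQ$, they are applied to $\rho_R$ for the current $R$. The game under $\PP$ follows the true experiment until it stops, so the algorithm succeeds with probability at most $\PP(\mathcal E)$.

The referee acts identically in the two versions. Their likelihood ratio $\Lambda$ is therefore the product of the factors $\tr(E_v\rho_G)/\tr(E_v\rho_R)$ over the measurements performed. By the Cauchy--Schwarz inequality,
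\begin{equation}\label{eq:cs}
\PP(\mathcal E)^2\le\E\nolimits_{\QQ}[\Lambda^2]\;\QQ(\mathcal E)=\E\nolimits_{\PP}[\Lambda]\;\QQ(\mathcal E).
\end{equation}

\emph{The likelihood ratio is small.}
After $i$ measurements and $j$ reveals, consider the quantity $\Lambda\,2^{-j}(1+1/D)^{-i}$. We claim that it is a supermartingale under $\PP$. An abort leaves it unchanged. If there is no abort and $h\ge1/2$, then it is halved. In the remaining case, \eqref{eq:chi} and $Y\le1/D$ show that it is multiplied in expectation by
\[
2h\cdot\frac12+(1-2h)\,\frac{1+h+Y}{1+1/D}\le h+(1-2h)(1+h)\le1 .
\]
The game has at most $N+J$ rounds, so at its end
\begin{equation}\label{eq:lr}
\E\nolimits_{\PP}[\Lambda]\le2^Je^{N/D}.
\end{equation}

\emph{The event is unlikely under $\QQ$.}
A \emph{history} $\omega$ is a sequence of reveals and measurement outcomes. It determines the current subgroup $R_\omega$ and the next POVM. Let $\pi$ be the uniform distribution of $G$. We give each history a weight $\mathrm{wt}(\omega)$, which is a product with one factor per step. A measurement with outcome $v$ contributes $\tr(E_v\rho_R)$. A reveal of $P$ contributes
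\[
2\kappa(P,P)\cdot\pi(P\in G/R\mid G\supseteq R).
\]
For fixed $G$, the referee reveals $P$ with probability at most $2\kappa(P,P)$, and only if $P\in G/R$. Induction on the length of $\omega$ therefore gives
\begin{equation}\label{eq:weight}
\QQ(\text{the group is $G$ and the game reaches $\omega$})\le\mathrm{wt}(\omega)\,\pi(G\mid G\supseteq R_\omega).
\end{equation}

At any history, the factors for the possible measurement outcomes sum to $1$. The factors for the possible reveals sum to $2\E[h]\le2/D$, by Lemma~\ref{lem:cross}. Put $b=2(N+J)/D$. For $i\le N$ and $j\le J$, the histories with $i$ measurements and $j$ reveals have total weight at most
\[
\binom{i+j}j\Big(\frac2D\Big)^j\le\frac{b^j}{j!}.
\]
We now use \eqref{eq:weight} to bound the three parts of $\mathcal E$.
\begin{itemize}
\item At a history with $j<J$ reveals, Lemma~\ref{lem:cross} shows that at most an $8\cdot2^{j-n}$ fraction of the groups $G\supseteq R_\omega$ cause an abort. Summing over $i<N$ and $j<J$, the game aborts with probability at most $8Ne^b2^{J-1-n}$.
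\item At most $\binom{N+J}J$ orderings of measurements and reveals end with the $J$th reveal. So the game makes $J$ reveals with probability at most $b^J/J!$.
\item After $N$ measurements and $j<J$ reveals, the output is determined by $\omega$. Since $j<k$, correctness requires $G/R_\omega$ to contain a particular nonidentity Pauli operator up to sign. By Fact~\ref{fact:contain}, this part has probability at most $e^b2^{J-1-n}$.
\end{itemize}

\emph{Combining the bounds.}
Let $c=2^{-13}$. The hypotheses give $1\le cD$ and $N\le cJD$. Hence $b\le4cJ$ and $8N+1\le9cJD$. Using $J!\ge(J/e)^J$ and $k\ge4J-3$, we obtain
\[
\QQ(\mathcal E)\le(4ec)^J+9cJe^{4cJ}2^{J-1-k}\le(4ec)^J+36cJ\,(e^{4c}/8)^J .
\]
By \eqref{eq:cs} and \eqref{eq:lr},
\[
\PP(\mathcal E)^2\le(22c)^J+36cJ\,(e^{5c}/4)^J\le(44c+36c)\,2^{-J}\le2^{-6-J}.
\]
The theorem follows because $J\ge k/4$.
\end{proof}

\subsection{The Remaining Terms}

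The other terms in our lower bounds are elementary, and they hold even for entangled measurements.

\begin{proposition}\label{prop:easy}
Stabilizer group learning requires $\Omega(k+1/\eps)$ copies for pure inputs, and $\Omega(k+t/\eps)$ copies if mixed inputs are allowed.
\end{proposition}
\begin{proof}
Let $\ket\tau=(\ket0+e^{i\pi/4}\ket1)/\sqrt2$. Its nonidentity Pauli expectations have square at most $1/2$. Fact~\ref{fact:rigid} applies to all the states below, so the learner must output their stabilizer groups exactly.

First, take $\ket\chi\ket\tau^{\otimes t}$, with one stabilizer state $\ket\chi$ for each Lagrangian subspace on $k$ qubits. There are at least $2^{k(k+1)/2}$ such inputs, and their $N$th tensor powers span a space of dimension at most $2^{kN}$. The average success probability is thus at most $2^{kN-k(k+1)/2}$, which forces $N\ge k/2$.

Second, let $\ket\theta=\cos\theta\ket0+\sin\theta\ket1$, where $0<\theta<\pi/4$ and $\sin^22\theta=4\eps$. Tensor each of $\ket0\ket\theta$ and $\ket\theta\ket0$ with $\ket{0^{k-1}}\ket\tau^{\otimes(t-1)}$. The two inputs have different stabilizer groups and fidelity $\cos^4\theta\ge1-4\eps$. Telling them apart takes $\Omega(1/\eps)$ copies.

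Third, for a random nonzero $z\in\F_2^{t+1}$, take $\proj{0^{k-1}}\otimes\sigma_z$, where
\[
\sigma_z=(1-4\eps)\proj{0^{t+1}}+4\eps\,\frac{I+Z^z}{2^{t+1}} .
\]
By joint convexity, $\sigma_z$ has relative entropy at most $4\eps$ with respect to the state obtained by deleting the term $Z^z$. On that state, the learner identifies $z$ with probability at most $1/(2^{t+1}-1)$. Fact~\ref{fact:kl} gives $4\eps N\ge\max\{1/3,\,2t/3-1\}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:mixed}]
By Fact~\ref{fact:rigid}, a learner given $\rho_G$ must output $\weyl(\rho_G)$. For $t\ge13$, Theorem~\ref{thm:sdpt} gives the term $\Omega(kD)$. For smaller $t$, this term is $\Omega(k)$. Proposition~\ref{prop:easy} supplies the rest.
\end{proof}

\section{The Lower Bound for Pure States}

We now bound how much a learner can gain from purity. The next proof uses a standard calculation with the symmetric subspace; see \cite{Har13} for background.

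\begin{lemma}\label{lem:purity}
Fix a subspace of dimension $D=2^t$ and a single-copy algorithm that uses $N$ copies. Let $\PP$ be the distribution of its transcript when the input is a Haar-random pure state in the subspace. Let $\QQ$ be the distribution when the input is maximally mixed on the subspace. Then $\mathrm{KL}(\PP\|\QQ)\le N^2t/(2D)$.
\end{lemma}
\begin{proof}
Restrict all operators to the subspace. Fix the first $i$ outcomes, and let $E$ be the tensor product of their POVM elements. Let $\Pi_i$ project onto the symmetric subspace of $i$ copies. The conditional mean of $\proj\psi$ is proportional to $\tr_{1,\dots,i}[(E\otimes I)\Pi_{i+1}]$. We have
\[
(i+1)\,\Pi_{i+1}=(\Pi_i\otimes I)\Big(I+\sum_{j\le i}\mathrm{SWAP}_{j,i+1}\Big)(\Pi_i\otimes I).
\]
So the conditional mean equals $(I+i\sigma)/(D+i)$, where the density matrix $\sigma$ is the normalized one-copy marginal of $\Pi_iE\Pi_i$.

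Under $\PP$, the next outcome is distributed as if this mean were measured. The mean is a mixture of $I/D$ and $\sigma$, with weight $i/(D+i)$ on $\sigma$. Any state has relative entropy at most $t$ with respect to $I/D$. By convexity and data processing, the next outcome contributes at most $it/D$ to the chain rule for $\mathrm{KL}(\PP\|\QQ)$. Sum over $i<N$.
\end{proof}

\begin{fact}\label{fact:haar}
With probability at least $1-120/D$, a Haar-random $t$-qubit state $\varphi$ satisfies $a_\varphi(x)^2\le1/2$ for all $x\ne0$.
\end{fact}
\begin{proof}
For $x\ne0$, the variable $(1+a_\varphi(x))/2$ has distribution $\mathrm{Beta}(D/2,D/2)$. Hence
\[
\E[a_\varphi(x)^6]=\frac{15}{(D+1)(D+3)(D+5)} .
\]
Apply Markov's inequality and a union bound over fewer than $D^2$ vectors.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:pure}]
By Proposition~\ref{prop:easy}, it remains to prove $N=\Omega(\sqrt{kD/t})$ when $t\ge13$. We may assume $N\le2^{-15}kD$, since otherwise the bound already holds.

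Choose $G$ uniformly, and then choose a Haar-random state in its code space. By Facts~\ref{fact:rigid} and~\ref{fact:haar}, the learner outputs $\weyl(\rho_G)$ with probability at least $1/2$. If the same learner is run on $\rho_G$, then this probability is at most $2^{-3-k/8}$, by Theorem~\ref{thm:sdpt}.

Compare the joint distributions of $G$ and the transcript in these two experiments. Lemma~\ref{lem:purity}, applied for each $G$, and Fact~\ref{fact:kl} give
\[
\frac{N^2t}{2D}\ge\frac12\Big(3+\frac k8\Big)-1\ge\frac k{16}. \qedhere
\]
\end{proof}

\section{Learning the Stabilizer Group of a Mixed State}

The upper bound for mixed states uses the random walk of \cite{BEGMS26}, which we describe without coordinates. Start from any Lagrangian subspace $L$. In each step, draw a difference sample $\delta$ on $L$. If $\delta=0$, do nothing. Otherwise, exactly two Lagrangians other than $L$ contain $\ker\delta$; replace $L$ by one of them, chosen uniformly.

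\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:mixed}]
Fix a $k$-dimensional subspace $S\subseteq\weyl(\rho)$. Every difference sample vanishes on $L\cap S$, so this intersection never shrinks. Suppose that $S\not\subseteq L$, and put $U=L\cap S^\perp=(L+S)^\perp$. Then $\dim U=t+\dim(L\cap S)$. So $\delta$ vanishes on $U$ with probability
\[
\val_\rho(U)\ge\frac{|L\cap S|}{|U|}=\frac1D .
\]
The functionals on $L$ that vanish on $U$ are exactly the $[s,\cdot]$ with $s\in S$, and they form a nonzero space. Since $W_s\rho W_s=\rho$, the distribution of $\delta$ is invariant under adding any of them. Conditioned on vanishing on $U$, the sample is therefore uniform on this space, and it is nonzero with probability at least $1/2$.

In that case, $\delta=[s,\cdot]$ for some $s\in S\setminus L$, and the walk moves to $\ker\delta+\langle s\rangle$ with probability $1/2$. Thus each step enlarges $L\cap S$ with probability at least $1/(4D)$. By Markov's inequality, $S\subseteq L$ after $400kD$ steps with probability at least $0.99$. Lemma~\ref{lem:prune} with $T=L$ then gives a valid output with probability at least $0.99$.
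\end{proof}

\section{Learning the Stabilizer Group of a Pure State}

We now give the algorithm for pure states. It uses absolute constants $C_0$ and $c_0$, which come from Lemmas~\ref{lem:conc} and~\ref{lem:progress} below. Set
\[
\ell=\Big\lceil\frac{300t}{c_0}\Big\rceil,\qquad
u=nt+\ln(200\ell),\qquad
\gamma=C_0\sqrt u,\qquad
M=\Big(\frac{6t\gamma}{c_0}\Big)^2=O(t^3n).
\]
Let $m$ be the least power of two that is at least $\max\{D,360^2M\}$, and let $\lambda=\sqrt{M/m}\le1/360$.

\begin{algorithm}[ht]
\caption{Learning the stabilizer group of a pure state from collisions}\label{alg:pure}
\KwIn{Copies of a pure state $\ket\psi$ of stabilizer dimension at least $n-t$}
\KwOut{A subspace $\hat S$ as in Definition~\ref{def:task}}
Set $A\gets\{0\}$.

\For{$i\gets1$ \KwTo $\ell$}{
Choose a uniformly random Lagrangian $L$, and measure it on $\mathrm{Poisson}(\lambda m)$ copies. Attach an independent random tag of $\log m$ bits to each outcome.

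For each subspace $F\subseteq L$ with $\dim F\le t$, label every outcome $y$ by $y|_F$ together with the first $\log(m/|F|)$ bits of its tag. Let $K_F$ be the number of outcomes minus the number of distinct labels.

Choose $F$ to maximize the \emph{score} $\sqrt{K_F}-3\gamma\dim F$. Set $A\gets A+F$.
}
Write $A=V\oplus(A\cap A^\perp)$. Then $V$ is symplectic, say of dimension $2r$. If $r>t$, return $\{0\}$.

Find a Clifford circuit $C$ that maps $V$ to the Pauli operators on the first $r$ qubits. Let $\sigma$ be the reduced state of $C\ket\psi$ on the other $n-r$ qubits.

Run the learner of Theorem~\ref{thm:tolerant} on $\sigma$ to get a stabilizer state $\ket\chi$.

Let $T$ be the preimage under $C$ of $\weyl(\chi)$, viewed as acting on the last $n-r$ qubits. Return the result of pruning $T$ (Lemma~\ref{lem:prune}).
\end{algorithm}

The tags put every candidate $F$ on the same footing, with exactly $m$ possible labels. The penalty in the score keeps directions that carry no signal out of $F$. The later steps use the following result.

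\begin{theorem}[{Special case of \cite[Theorem III.1]{BEGMS26}}]\label{thm:tolerant}
There is a polynomial-time algorithm that makes $O(n)$ adaptive single-copy Clifford measurements on a possibly mixed $n$-qubit state $\sigma$ and outputs a stabilizer state $\ket\chi$. If some stabilizer state has fidelity at least $0.9$ with $\sigma$, then $\braket{\chi|\sigma|\chi}\ge0.8$ with probability at least $0.99$.
\end{theorem}

For the rest of the section, fix a $k$-dimensional subspace $S\subseteq\weyl(\psi)$.

\subsection{The Collision Counts Concentrate}

Fix $L$ and the signs used to measure it, and put $U=L\cap S^\perp$. For a subspace $F\subseteq L$ and a functional $y$ on $L$, define
\[
X_F(y)=\sum_{x\in F}s(x)a_\psi(x)(-1)^{y(x)} .
\]
By \eqref{eq:born}, an outcome agrees with $y$ on $F$ with probability $X_F(y)/|F|$. Below, $\E_y$ denotes the average over a uniformly random $y$. If $F'\subseteq F$, then $X_{F'}$ is the conditional expectation of $X_F$ given $y|_{F'}$.

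For a candidate $F$, the multiplicities of the $m$ labels are independent Poisson variables, with means $\lambda X_F(y)$. A label of multiplicity $\xi$ contributes $(\xi-1)_+$ to $K_F$. Hence
\[
\mu(F):=\E[K_F\mid L]=m\,\E\nolimits_y f(\lambda X_F(y)),\qquad f(\nu)=\nu-1+e^{-\nu}.
\]
Since $a_\psi$ vanishes outside $S^\perp$ and $f$ is convex,
\begin{equation}\label{eq:mu}
\mu(F)=\mu(F\cap U),\qquad\text{and}\qquad\mu(F')\le\mu(F)\ \text{ whenever }F'\subseteq F .
\end{equation}

Taking square roots gives an error bound that does not depend on the outcome distribution.

\begin{lemma}\label{lem:conc}
There is an absolute constant $C_0$ with the following property. Let $K=\sum_j(\xi_j-1)_+$ for finitely many independent Poisson variables $\xi_j$, and let $\mu=\E[K]$. Then for all $u>0$,
\[
\Pr\big[|\sqrt K-\sqrt\mu|>C_0\sqrt u\big]\le2e^{-u}.
\]
\end{lemma}
\begin{proof}
Let $\xi$ be Poisson with mean $\nu$, and put $\zeta=(\xi-1)_+-f(\nu)$. We claim that $\ln\E[e^{\theta\zeta}]=O(\theta^2f(\nu))$ for $|\theta|\le1/2$.

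If $\nu\le1$, then $\nu^2/3\le f(\nu)\le\nu^2/2$, and
\[
\E[\zeta^2e^{|\zeta|}]\le e\,f(\nu)^2+\sum_{z\ge2}\frac{z^2e^z\nu^z}{z!}=O(\nu^2).
\]
The claim follows from $e^{\theta\zeta}\le1+\theta\zeta+\theta^2\zeta^2e^{|\zeta|}$.

If $\nu>1$, then $f(\nu)\ge\nu/e$. Write $(\xi-1)_+=\xi-1+1_{\xi=0}$. The Cauchy--Schwarz inequality, the Poisson moment generating function, and Hoeffding's lemma give
\[
\ln\E[e^{\theta\zeta}]\le\frac\nu2\big(e^{2\theta}-1-2\theta\big)+\frac{\theta^2}4=O(\theta^2\nu).
\]

By independence, $\ln\E[e^{\theta(K-\mu)}]=O(\theta^2\mu)$. A Chernoff bound with $|\theta|=\min\{1/2,\sqrt{u/\mu}\}$ shows that $|K-\mu|=O(\sqrt{\mu u}+u)$, except with probability $2e^{-u}$. If $\mu\ge u$, conclude using $|\sqrt K-\sqrt\mu|\le|K-\mu|/\sqrt\mu$. Otherwise, use $|\sqrt K-\sqrt\mu|\le\sqrt{|K-\mu|}$.
\end{proof}

\subsection{A Random Basis Makes Progress}

The next lemma is where purity is essential. If the operators found so far miss a constant part of the mass of $p_\psi$, then the missing part causes extra collisions.

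\begin{lemma}\label{lem:progress}
There is an absolute constant $c_0>0$ with the following property. Let $\lambda\le1/360$, and let $B$ be a subspace with $S\subseteq B\subseteq S^\perp$ and $p_\psi(B)\le0.9$. With probability at least $c_0$ over a uniformly random Lagrangian $L$, we have $\dim U=t$ and
\[
\sqrt{\mu(U)}-\sqrt{\mu(U\cap B)}\ge c_0\lambda\sqrt m .
\]
\end{lemma}
\begin{proof}
A nonzero vector lies in $L$ with probability $1/(2^n+1)$. So $L\cap S=\{0\}$ with probability at least $1-1/D\ge1/2$. Condition on this event. Then $\dim U=t$, and $U$ maps isomorphically onto a Lagrangian of $S^\perp/S$.

After a Clifford change of basis, we may assume that $\ket\psi=\ket\varphi\ket{0^k}$ and that $S$ consists of the $Z$-strings on the last $k$ qubits. Clifford circuits on the first $t$ qubits preserve the conditional distribution of $L$. Hence the image of $U$ is a uniformly random Lagrangian on those qubits.

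Let $X=X_U(y)$ and $X'=X_{U\cap B}(y)$, with both $L$ and $y$ random. Then $X$ is distributed as $D|\langle\chi|\varphi\rangle|^2$ for a uniformly random $t$-qubit stabilizer state $\ket\chi$. Stabilizer states form a $3$-design \cite{KG15}, so $\E[X^2]\le2$ and $\E[X^3]\le6$. By Jensen's inequality, $\E[X'^3]\le6$ too.

Each nonzero class of $S^\perp/S$ has a representative in $U$ with probability $1/(D+1)$. Parseval's identity therefore gives
\[
\E[(X-X')^2]=\E\sum_{x\in U\setminus B}a_\psi(x)^2=\frac D{D+1}\big(1-p_\psi(B)\big)\ge\frac1{15}.
\]
Let $H=360$. The event $\max\{X,X'\}>H$ contributes at most $\E[\max\{X,X'\}^3]/H\le1/30$ to this expectation. Define
\[
\Delta(L)=\E\nolimits_y\big[(X-X')^2\,1_{\max\{X,X'\}\le H}\big].
\]
Then $\E[\Delta]\ge1/30$ and $0\le\Delta\le H^2$. Setting $\eta=1/(120H^2)$, we get $\Pr[\Delta\ge1/60]\ge2\eta$. By Markov's inequality, $\E_y[X^2]>2/\eta$ with probability at most $\eta$. So with conditional probability at least $\eta$, we have both $\Delta\ge1/60$ and $\E_y[X^2]\le2/\eta$. Fix such an $L$.

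The function $f$ is convex, and $f''\ge1/3$ on $[0,\lambda H]\subseteq[0,1]$. Therefore
\[
f(\lambda X)\ge f(\lambda X')+\lambda f'(\lambda X')(X-X')+\frac{\lambda^2}6(X-X')^2\,1_{\max\{X,X'\}\le H}.
\]
The linear term averages to zero, because $X'$ is a conditional expectation of $X$. Thus $\mu(U)-\mu(U\cap B)\ge m\lambda^2/360$. Also $\mu(U)\le m\lambda^2/\eta$, since $f(\nu)\le\nu^2/2$. We conclude that
\[
\sqrt{\mu(U)}-\sqrt{\mu(U\cap B)}\ge\frac{\mu(U)-\mu(U\cap B)}{2\sqrt{\mu(U)}}\ge\frac{\sqrt\eta}{720}\,\lambda\sqrt m .
\]
Take $c_0=\min\{\eta/2,\sqrt\eta/720\}$.
\end{proof}

\begin{lemma}\label{lem:loop}
With probability at least $0.98$, the loop of Algorithm~\ref{alg:pure} ends with $A\subseteq S^\perp$ and $p_\psi(A+S)\ge0.9$.
\end{lemma}
\begin{proof}
Each round has at most $2^{nt}$ candidates. By Lemma~\ref{lem:conc} and the choice of $u$, with probability at least $0.99$,
\begin{equation}\label{eq:accurate}
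\big|\sqrt{K_F}-\sqrt{\mu(F)}\big|\le\gamma\qquad\text{for every candidate in every round.}
\end{equation}

At the start of a round, let $B=S+(A\cap S^\perp)$. Call the round \emph{productive} if $p_\psi(B)\ge0.9$, or if $L$ satisfies the conclusion of Lemma~\ref{lem:progress} for $B$. Given the past, each round is productive with probability at least $c_0$. By Markov's inequality for the waiting time, there are at least $2t+1$ productive rounds with probability at least $0.99$. Assume this event and \eqref{eq:accurate}.

First, the chosen $F$ always lies in $U$. Otherwise $F\cap U$ has smaller dimension and, by \eqref{eq:mu}, the same value of $\mu$. Its score would exceed that of $F$ by at least $3\gamma-2\gamma>0$. So $A\subseteq S^\perp$ and $B=A+S$ throughout.

Second, consider a productive round with $p_\psi(B)<0.9$. Every candidate $F\subseteq B$ lies in $U\cap B$, so its score is at most $\sqrt{\mu(U\cap B)}+\gamma$. The subspace $U$ is also a candidate, and $c_0\lambda\sqrt m=6t\gamma$. The score of $U$ is thus at least
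\[
\sqrt{\mu(U\cap B)}+6t\gamma-\gamma-3t\gamma>\sqrt{\mu(U\cap B)}+\gamma .
\]
Hence the chosen $F$ is not contained in $B$, and $B$ grows. This can happen at most $\dim(S^\perp/S)=2t$ times. So some productive round starts with $p_\psi(B)\ge0.9$, and this remains true afterward.
\end{proof}

\subsection{Putting It All Together}

At this point the algorithm knows $A$, but it may not know any element of $S$. Knowing $A$ turns out to be enough.

\begin{lemma}\label{lem:split}
Suppose that $A\subseteq S^\perp$ and $p_\psi(A+S)\ge0.9$. Then $r\le t$, the circuit $C$ maps $S$ into $\weyl(\sigma)$, and $\sigma$ has fidelity at least $0.9$ with a stabilizer state.
\end{lemma}
\begin{proof}
The circuit $C$ identifies $V^\perp$ with the Pauli operators on the last $n-r$ qubits. The subspace $(A\cap A^\perp)+S$ is isotropic and lies in $V^\perp$, so its dimension is at most $n-r$. It contains $S$, which proves the first two claims.

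Put $B=A+S=V+(A\cap A^\perp)+S$. Then $\dim B\le n+r$, so $B^\perp$ is a subspace of $V^\perp$ of dimension at least $n-r$. By Fact~\ref{fact:duality}, $\val_\psi(B^\perp)\ge0.9$ and $B^\perp$ is isotropic. Thus $C$ maps $B^\perp$ to a Lagrangian on the last $n-r$ qubits. Measuring it on $\sigma$ gives some outcome with probability at least $0.9$, and that outcome is a stabilizer state.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:pure}]
By Lemmas~\ref{lem:loop} and~\ref{lem:split} and Theorem~\ref{thm:tolerant}, with probability at least $0.97$ the conclusions of Lemma~\ref{lem:split} hold and $\braket{\chi|\sigma|\chi}\ge0.8$. In that case $\weyl(\sigma)\subseteq\weyl(\chi)$. Indeed, if $x\in\weyl(\sigma)$, then $\sigma\preceq(I\pm W_x)/2$ for one choice of sign. If also $x\notin\weyl(\chi)$, then $\braket{\chi|W_x|\chi}=0$, and the fidelity would be at most $1/2$.

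It follows that $S\subseteq T$. Lemma~\ref{lem:prune} then gives a valid output, except with probability $0.01$.

The expected number of copies used by the loop is
\[
\ell\lambda m=\ell\sqrt{Mm}=O\big(t\sqrt{MD}+tM\big)=O\big(t^{5/2}\sqrt{n2^t}+t^4n\big).
\]
For a worst-case bound, stop and return $\{0\}$ if the loop would exceed $100$ times this number. The success probability is still at least $0.95$. The remaining steps use $O(n+t/\eps)$ copies. The loop takes time $2^{O(nt)}$, and the remaining steps take time $\poly(n)/\eps$.
\end{proof}

\section{Property Testing Stabilizer Dimension}

Our techniques also apply to the single-copy version of the testing problem of \cite{GIKL25}. With probability $2/3$, a tester must accept pure states of stabilizer dimension at least $k$, and reject pure states whose fidelity with every such state is below $1-\eps$.

\begin{corollary}\label{cor:testing}
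For $1\le t<n$ and $\eps\le1/8$, testing whether a pure state has stabilizer dimension at least $n-t$ takes $O(t^{5/2}\sqrt{n2^t}+t^4n+t/\eps)$ and $\Omega(\sqrt{2^t/t})$ single-copy measurements.
\end{corollary}
\begin{proof}
For the upper bound, run Algorithm~\ref{alg:pure} and accept if $\dim\hat S\ge k$. Completeness is Theorem~\ref{thm:pure}. For soundness, suppose that $\hat S$ is isotropic, with $\dim\hat S\ge k$ and $\val_\psi(\hat S)\ge1-\eps$. Projecting $\ket\psi$ onto the likeliest outcome of measuring $\hat S$ gives a state of stabilizer dimension at least $k$ and fidelity at least $1-\eps$. By Lemma~\ref{lem:prune}, a far input is therefore accepted with probability at most $0.01$.

For the lower bound, we may assume $t\ge13$. Fix $k-1$ qubits to $\ket0$. On the other $t+1$ qubits, take either a Haar-random state, or a Haar-random state in the $+1$ eigenspace of a random operator $\pm W_x$ with $x\ne0$. The second input has stabilizer dimension at least $k$. For the first, Fact~\ref{fact:haar} shows that with probability at least $0.99$, every $k$-dimensional subspace contains a vector with $a_\psi^2\le1/2$. Its fidelity with every state of stabilizer dimension at least $k$ is then at most $(1+1/\sqrt2)/2<7/8$. So a tester distinguishes the two ensembles with constant advantage.

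By Lemma~\ref{lem:purity} and Pinsker's inequality, replacing the ensembles by $I/(2D)$ and $(I\pm W_x)/(2D)$ changes the advantage by $O(\sqrt{N^2t/D})$. We compare these two as in \cite{CCHL21}. For a transcript with outcome vectors $v_1,\dots,v_N$, put $b_i=\braket{v_i|W_x|v_i}$. Averaged over the sign, the likelihood ratio is
\[
\frac12\prod_i(1+b_i)+\frac12\prod_i(1-b_i)\ge\prod_i\sqrt{1-b_i^2}\ge1-\sum_ib_i^2 .
\]
The average of each $b_i^2$ over $x\ne0$ is $1/(2D+1)$, so the remaining advantage is at most $N/(2D)$. Hence $N=\Omega(\sqrt{D/t})$.
\end{proof}

\section{Open Problems}

Algorithm~\ref{alg:pure} searches through exponentially many subspaces, whereas the random walk of \cite{BEGMS26} runs in time $\poly(n,2^t)$. We do not know whether the saving in copies has a computational price.

\begin{question}
Can the stabilizer group of a pure state be learned to constant error from $\poly(n)\,2^{t/2}$ single-copy measurements in time $\poly(n,2^t)$?
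\end{question}

Our bounds for pure states also differ by a polynomial in $t$. One apparent source of slack is Lemma~\ref{lem:purity}, which in effect charges $t$ bits for each collision. Another is that the algorithm uses $O(t)$ bases.

Finally, the direct product theorem concerns finding all the generators, while a tester need not find any.

\begin{question}
When $t\ll n\ll2^t$, is testing the stabilizer dimension of a pure state with single-copy measurements substantially easier than learning its stabilizer group?
\end{question}

\end{document}
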